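# Approximating Minimum Cost Walks in FIFO Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum cost walk problem, arc travel times depend on the time of departure, and a walk pays α per unit of minimum possible travel time and β per unit of excess time. Ahuja, Orlin, Pallottino and Scutellà solved this NP-hard problem in $O(\max\{1,\lambda\}\,mne^*)$ time, where $\lambda=\beta/\alpha$ and $e^*$ is the largest excess time of an arc. We show that in FIFO networks the dependence on $e^*$ becomes polylogarithmic if a relative error ε is allowed. Our algorithm runs (i) in $\tilde O(mn/\varepsilon)$ time if $\lambda\le1$; (ii) in $\tilde O(mnQ\lambda^2/\varepsilon^2)$ time if $\lambda>1$ and the travel times are given as $Q$ constant pieces; and (iii) in $\tilde O(mnQ\lambda^3/\varepsilon^3)$ time if $\lambda>1$ and they are given as $Q$ monotone pieces. For fixed $\alpha,\beta>0$ this is a fully polynomial-time approximation scheme. Every nearly optimal walk may have exponentially many arcs, so walks are returned in compressed form. Unless P = NP, one cannot remove the error, drop the FIFO assumption, or make the dependence on λ polylogarithmic. We also show that for integer $\lambda\ge2$ the earlier bound is optimal among exact algorithms that only evaluate travel times.

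## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, in which every node can be reached from a *source node* $s$. Parallel arcs are allowed. A *walk* may repeat nodes and arcs; a *path* or a *cycle* may not.

A traveler who enters arc $a$ at an integer time $t\ge0$ leaves it at time $t+d_a(t)$, where $d_a(t)$ is a non-negative integer. There is no waiting at nodes. As in Ahuja, Orlin, Pallottino and Scutellà [1], going around a cycle always takes at least one unit of time. The network is a *FIFO network* if $t+d_a(t)$ is nondecreasing in $t$ for every arc. In such a network, Dijkstra's algorithm finds earliest arrival times (Kaufman and Smith [12]).

Put $d_a^*=\min_t d_a(t)$. The *excess time* of arc $a$ is $e_a(t)=d_a(t)-d_a^*$, and $e^*$ is its maximum over all arcs and times. We take the numbers $d_a^*$ and $e^*$ as given, and assume $e^*\ge1$ since otherwise the network is static. For a walk $W$ that leaves $s$ at time 0, let $d^*(W)$ and $e(W)$ be the sums of these quantities along $W$. Its travel time is $d(W)=d^*(W)+e(W)$. Given positive integers α and β, its *cost* is

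$$c(W)=\alpha d^*(W)+\beta e(W)=\beta d(W)+(\alpha-\beta)d^*(W).$$

We write $\lambda=\beta/\alpha$. Thus $\lambda>1$ describes a driver who would rather keep moving than be delayed.

Let $\pi(k)$ be the distance from $s$ to $k$ under the lengths $d^*$. Every walk to $k$ costs at least $\alpha\pi(k)$, and we call $c(W)-\alpha\pi(k)$ its *reduced cost*. For $0<\varepsilon\le1$, a walk to $k$ is *ε-optimal* if its reduced cost is at most $1+\varepsilon$ times the least reduced cost of a walk to $k$. This implies that its cost is within a factor $1+\varepsilon$ of the minimum. We consider two problems.

**Minimum Cost Walk Problem:** For each node $k$, find a cheapest walk from $s$ to $k$.

**Approximate Minimum Cost Walk Problem:** For each node $k$, find an ε-optimal walk from $s$ to $k$.

A *piece* of arc $a$ is an interval of times on which $d_a$ is monotone. We say that the network is *given with $Q$ pieces* if the input partitions the time axis of each arc into pieces, $Q$ in total. Piecewise linear travel times are an example. The *interval encodings* of [1] are the case in which $d_a$ is constant on each piece. Arithmetic operations and evaluations of $d_a(t)$ count as single steps. The notation $\tilde O$ hides factors polylogarithmic in $m$, $Q$, $e^*$, $\max\{1,\lambda\}$ and $1/\varepsilon$.

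The main theorem of [1] (Theorem 3 there) solves the minimum cost walk problem, with or without the FIFO property, in $O(\max\{1,\lambda\}\,mne^*)$ time. We know of no later improvement of this bound, and of no published approximation scheme for the problem. Exact methods for general time-dependent costs, such as those of Cai, Kloks and Wong [4] and Brunelli and Viennot [3], work with individual departure times and are pseudo-polynomial here. Batz and Sanders [2] minimize travel time plus time-invariant arc costs, which covers $\lambda\le1$; they give an exact search and a heuristic whose errors are small in experiments. He et al. [10] study the complexity of related problems with penalties on waiting.

For $\lambda\le1$, cycles never help in a FIFO network, and an approximation scheme follows by a routine adaptation of the rounding method of Warburton [15] and Hassin [9]. The difficult case is $\lambda>1$. Suppose that $s$ lies on a cycle of travel time 1, and that the only arc from $s$ to $k$ takes $\max\{0,e^*-t\}$ units. For $\lambda=2$, every ½-optimal walk goes around the cycle at least $e^*/2$ times. Rounding errors made on each arc of so long a walk add up to too much. Long walks also arise in the work of Yang and Nikolova [16], who approximate non-monotone objectives in static networks under a hop limit or an additional linear constraint, and in the exact label-correcting algorithms of Marica, Thielen and Wittmann [14]. We place no limit on the length of a walk. Our output is *compressed*: it may contain instructions to repeat a cycle a stated number of times.

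Our results are as follows.

1. We solve the approximate problem in FIFO networks in $\tilde O(mn/\varepsilon)$ time if $\lambda\le1$. If $\lambda>1$ and the network is given with $Q$ pieces, the time is $\tilde O(mnQ\lambda^3/\varepsilon^3)$, and it is $\tilde O(mnQ\lambda^2/\varepsilon^2)$ for interval encodings. The case $\lambda>1$ is our main result (Theorem 4).
2. We solve the exact problem in FIFO networks in $O((1+\lambda ne^*)(m+n\log n))$ time, which improves on [1] when λ is small (Theorem 3).
3. We show that the error ε, the FIFO assumption, and a more than polylogarithmic dependence on λ are all necessary unless P = NP (Theorem 1). For integer $\lambda\ge2$, an exact algorithm that only evaluates travel times needs $\Omega(\lambda mne^*)$ evaluations, even in FIFO networks (Theorem 2).
4. We approximate minimum cost routes in FIFO road networks with traffic lights. For $\lambda>1$ the running time depends polynomially on a ratio of durations, where the bound in [1] depends on the durations themselves (Theorem 5).

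## 2. Complexity of the Exact and Approximate Problems

This section marks the limits within which the bound of [1] can be improved. The reductions are variants of those in Theorems 1 and 2 of [1]. They start from the following NP-complete problem.

**Subset Sum Problem.** Given positive integers $g_1,\dots,g_l$ and $B$, is there a set $I$ with $\sum_{i\in I}g_i=B$?

**Theorem 1.** *Let travel times be given by interval encodings, and let $q$ be any polynomial with non-negative integer coefficients. The following tasks are NP-hard:*

*(a) finding a minimum cost walk in a FIFO network, for any fixed $\alpha\ne\beta$;*

*(b) finding a walk whose cost is within a factor $2^{q(n)}$ of the minimum in a general network, for any fixed α and β;*

*(c) finding such a walk in a FIFO network with $e^*=1$, when $\alpha=1$ and β is part of the input, written in binary.*

**Proof.** The nodes are $s=0,1,\dots,l+2$. Arc $(0,1)$ always takes one unit. For $1\le i\le l$, a *lower* and an *upper* arc join $i$ to $i+1$. The last arc $(l+1,l+2)$ takes 0 units at one time $t'$ and $M$ units at all other times. It is FIFO if $M=1$. A walk to $l+2$ is determined by the set $I$ of indices at which it uses the upper arc.

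For (a), let $M=1$. The lower arc always takes $\beta g_i$ units. The upper arc takes 0 units at time 0 and $\alpha g_i$ units afterwards. Both arcs are FIFO, and since neither can be entered at time 0, each costs $\alpha\beta g_i$. Node $l+1$ is reached at time $1+\beta\sum_i g_i+(\alpha-\beta)\sum_{i\in I}g_i$. Set $t'=1+\beta\sum_i g_i+(\alpha-\beta)B$. The walk then costs $\alpha+\alpha\beta\sum_i g_i$ if $I$ is a solution, and β more otherwise.

For (b) and (c), let the lower and upper arcs have constant times 0 and $g_i$, and set $t'=1+B$. The walk costs $\alpha(1+B)$ if $I$ is a solution, and more than $\beta M$ otherwise. It suffices to arrange that $\beta M\ge2^{q(n)}\alpha(1+B)$. In (b) we do so by the choice of $M$. In (c) we take $M=1$ and choose β. All numbers have polynomial length. ♦

## 3. A Lower Bound for Exact Algorithms

The algorithm of [1] uses the graph, the numbers $d_a^*$ and $e^*$, and evaluations of $d_a(t)$. It needs no list of pieces. We show that for integer $\lambda\ge2$, no exact algorithm with this access to the data is faster by more than a constant factor.

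**Theorem 2.** *Let $\lambda\ge2$, $E\ge1$, $\nu\ge1$ and $m_0$ be integers with $\nu\le m_0\le\nu^2$. Consider FIFO networks with $n=3\nu+3$, $m=m_0+3\nu+2$ and $e^*=E$. An algorithm with the access just described that finds a minimum cost walk with probability at least $2/3$ makes $\Omega(\lambda mne^*)$ evaluations in the worst case.*

**Proof.** Put $s$ on a cycle of two arcs with constant times 1 and 0. Add nodes $x_1,\dots,x_\nu$ and $y_1,\dots,y_\nu$, and a path $v_0-v_1-\dots-v_\nu$. Add all arcs $(s,x_i)$ and $(y_i,v_0)$, with time 0. Finally, add $m_0$ *middle arcs* of the form $(x_i,y_j)$, at least one entering each $y_j$. The destination is $v_\nu$.

For every integer $t$, let $\varphi(t)=\max\{0,\nu E-\lfloor t/\lambda\rfloor\}$. Give arc $(v_{j-1},v_j)$ the travel time

$$\min\{E,\ \max\{0,\ \varphi(t-(j-1)E)-(j-1)E\}\}.$$

This function is nonincreasing, drops by at most 1 per step, and is eventually 0. So the arc is FIFO and all its travel time is excess time. The first of these arcs takes $E$ units at time 0.

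We claim that a walk leaving $v_0$ at time $t\ge0$ spends $\min\{jE,\varphi(t)\}$ units on the first $j$ arcs of the path. Assume this for $j-1$. If $\varphi(t)\ge(j-1)E$, the next arc is entered at time $t+(j-1)E$ and takes $\min\{E,\varphi(t)-(j-1)E\}$ units. Otherwise put $y=(j-1)E-\varphi(t)>0$. The arc is entered at time $t-y+(j-1)E$, and it takes 0 units because $\varphi(t-y)\le\varphi(t)+y=(j-1)E$. This proves the claim. The whole path therefore takes $\varphi(t)$ units.

Let $Z=\lambda\nu E$. In the *base network*, each middle arc takes one unit for $t<2Z$ and 0 units afterwards. Call $(a,t)$ a *candidate* if $a$ is a middle arc, $0\le t<Z$, and $t\bmod\lambda\ne\lambda-1$. For each candidate, form a network by changing the single value $d_a(t)$ to 0. All these networks are FIFO and have the same $d^*$ and $e^*$.

Put $\psi(t)=t+\lambda\varphi(t)$. Then $\psi(t)\ge Z$ for all $t\ge0$, and $\psi(t)=Z+(t\bmod\lambda)$ for $t<Z$. Suppose a walk circles $t$ times at $s$ and then spends $\xi\in\{0,1\}$ units on a middle arc. Its cost divided by α is $\psi(t+\xi)+(\lambda-1)\xi$. This is at least $Z+\lambda-1$ if $\xi=1$ or $t\ge2Z$. It is at most $Z+\lambda-2$ if the walk uses the changed candidate. Hence the optimal walk must use that candidate.

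Suppose the algorithm makes at most $q$ evaluations. Fix its random choices and run it on the base network. At most $q+1$ candidates are evaluated or used by its output. For any other candidate, the run on the changed network is the same and the output is wrong. There are $(\lambda-1)m_0\nu E$ candidates, so averaging over them gives $q+1\ge\frac23(\lambda-1)m_0\nu E$. ♦

## 4. An Approximation Scheme for the Minimum Cost Walk Problem

Throughout this section, $G$ is a FIFO network. A delay of one unit can make a later arc much slower, so we never round arrival times down. For $\lambda>1$ we divide time into intervals in which the network is nearly static. Within each interval we replace the short cycles of a walk by a few precomputed detours, and we make the detours slightly shorter than necessary so that the new walk is never late. The result has polynomially many arcs and detours, and rounding can then be applied to the minimum travel times.

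### Working with Reduced Times

We use the potentials π as in [1]. For an arc $a=(i,j)$, let $r_a=d_a^*+\pi(i)-\pi(j)\ge0$. We say that a traveler is at node $i$ at *reduced time* τ if the actual time is $\tau+\pi(i)$. Entering $a$ at reduced time τ, the traveler reaches $j$ at reduced time

$$f_a(\tau)=\tau+d_a^\pi(\tau),\qquad\text{where}\quad d_a^\pi(\tau)=r_a+e_a(\tau+\pi(i)).$$

From here to Theorem 4, all times are reduced times. For a walk $U$, let $f_U$ be the composition of the functions $f_a$ along $U$, and let $r(U)$ be the sum of the $r_a$. The FIFO assumption gives the following.

**Property 1.** *The function $f_U$ is nondecreasing, and $f_U(\tau)\ge\tau+r(U)$. Consequently, deleting a closed subwalk from $U$ increases neither $f_U$ nor $r(U)$.*

For a walk $W$ from $s$ to $k$, put $\tau(W)=f_W(0)=r(W)+e(W)$. Since $r(W)=d^*(W)-\pi(k)$, its reduced cost divided by α is

$$z(W)=r(W)+\lambda e(W)=\lambda\tau(W)+(1-\lambda)r(W).\tag{1}$$

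Let $z^*(k)$ be the minimum of $z$ over walks to $k$. As observed in [1], a shortest path for $d^*$ has $r=0$ and at most $n-1$ arcs. Therefore

$$z^*(k)\le p:=\lambda(n-1)e^*.\tag{2}$$

### Working with Levels

The time-expanded network has one copy of $G$ for each time. We instead use one copy for each value of a time-independent weight, and we keep the time as a label.

**Lemma 1.** *Consider a network with $n$ nodes and $m'$ arcs. Suppose each arc has a non-negative integer weight $w_a$ and a nondecreasing arrival function $f_a(\tau)\ge\tau$, possibly infinite. Let $T(k,\ell)$ be the earliest arrival time at $k$ over walks of total weight $\ell$ that leave $s$ at time 0. All values $T(k,\ell)$ with $\ell\le M$, and predecessor pointers for walks attaining them, can be found with $O((M+1)(m'+n\log n))$ operations and evaluations.*

**Proof.** For each arc $a=(i,j)$, join the pair $(i,\ell)$ to $(j,\ell+w_a)$ with arrival function $f_a$. This gives a FIFO network in which $T$ is the earliest arrival time from $(s,0)$. Process the levels $\ell=0,\dots,M$ in order, beginning with $T(s,0)=0$. Initialize each level from the arcs of positive weight, whose tails already have final labels. Then run Dijkstra's algorithm on the arcs of weight 0, using Fibonacci heaps [6, 12]. ♦

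Take $w_a=r_a$ and $M=\lfloor p\rfloor$. By (1) and (2), an optimal walk has $r(W)\le M$, and among walks with a given value of $r$ the earliest is the cheapest. Minimizing $\lambda T(k,\ell)+(1-\lambda)\ell$ over $\ell$ thus gives $z^*(k)$. We obtain the following.

**Theorem 3.** *In a FIFO network, the minimum cost walk problem can be solved in $O((1+\lambda ne^*)(m+n\log n))$ time.*

### Epochs and Detours

In this subsection and the next, fix a power of two $H$ and positive integers σ and $\delta\le H$, and put $L=1+\log_2H$. Assume that $G$ is given with $Q$ pieces. Our later choices make $L$ and $\log\sigma$ small enough to be hidden in $\tilde O$.

We first partition the times $0,\dots,H$ into intervals called *epochs*. Cutting a monotone function at geometrically spaced values is a standard device; see Halman et al. [8].

**Lemma 2.** *In $\tilde O(Q+K)$ time one can find a number $K$ and a partition into at most $K$ epochs such that, in each epoch $J$, the numbers $b_a=\max_{\tau\in J}d_a^\pi(\tau)$ satisfy*

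$$r_a\le d_a^\pi(\tau)\le b_a\le(1+1/\sigma)\,d_a^\pi(\tau)\qquad\text{for all }a\in A,\ \tau\in J.\tag{3}$$

*Here $K=O(Q\sigma\log(1+e^*))$, and $K\le Q$ for interval encodings. Each $b_a$ is attained at an end of $J$.*

**Proof.** Express the pieces in reduced time and restrict them to $[0,H]$. Going from left to right, cut each piece into maximal intervals on which the largest excess is at most $1+1/\sigma$ times the smallest. Each cut is found by binary search. A constant piece is not cut.

The excesses at the left ends of these intervals form a monotone sequence of integers in $[0,e^*]$. Of two consecutive terms, the larger exceeds $1+1/\sigma$ times the smaller. So a piece yields $O(\sigma\log(1+e^*))$ intervals. Let $K$ be the total number of intervals over all arcs, and let the epochs be their common refinement. Adding $r_a\ge0$ to the excess preserves the ratio bound, which gives (3). The last statement holds because $d_a^\pi$ is monotone on $J$. ♦

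We write $b(U)$ for the sum of the $b_a$ along $U$; the epoch will be clear from the context. Every cycle $C$ has $b(C)\ge1$, since otherwise it could be traversed in zero time. Induction on the number of arcs gives the following.

**Property 2.** *If τ and $\tau+b(U)$ both lie in $J$, then $f_U(\tau)\le\tau+b(U)$.*

For an epoch $J$ and a node $v$, let $G(J,v)$ consist of the arcs that lie on some closed walk through $v$ of $b$-length at most δ. Let $\mu(J,v)$ be the largest ratio $r(C)/b(C)$ of a cycle $C$ in $G(J,v)$, or 0 if there is no cycle. By (3), $0\le\mu(J,v)\le1$. A cycle attaining this ratio need not pass through $v$, and its length may be much greater than δ. The next lemma shows that the ratio can still be achieved from $v$, at an overhead of only $3\delta$.

**Lemma 3.** *Suppose $\mu=\mu(J,v)>0$. For each $q\in\{1,2,4,\dots,H\}$ there is a closed walk $D=D(J,v,q)$ at $v$, called a* detour*, with*

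$$r(D)\ge q\qquad\text{and}\qquad b(D)\le q/\mu+3\delta.\tag{4}$$

*It consists of three paths and one repeated cycle. For given $J$ and $v$, the value μ and all $L$ detours can be computed in $\tilde O(m)$ time.*

**Proof.** Let $C$ attain the ratio μ. The numbers $r_a-\mu b_a$ sum to zero around $C$. Start on $C$ just after a position where their partial sum is smallest, as in the cycle lemma of Dvoretzky and Motzkin [5], and go around $C$ indefinitely. Every initial segment $P$ of this walk satisfies $r(P)\ge\mu b(P)$.

Take the shortest initial segment with $r(P)\ge q$. Without its last arc it has $r$-length less than $q$, and hence $b$-length less than $q/\mu$. The last arc has $b$-length at most δ. Complete $P$ to a closed walk by a $b$-shortest path from $v$ to its start and a $b$-shortest path from its end to $v$. By the definition of $G(J,v)$, each of these has length at most δ. This proves (4).

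Two shortest path computations, from $v$ and to $v$, determine $G(J,v)$. We find $C$ by Lawler's bisection method [13]: a cycle of ratio greater than γ exists if and only if the lengths $\gamma b_a-r_a$ admit a negative cycle. The test $\gamma=0$ decides whether $\mu>0$. Distinct cycle ratios differ by at least $(n\delta)^{-2}$. So after $O(\log(n\delta))$ bisection steps on $[0,1]$, the last cycle found is optimal.

For each test we use the algorithm of Haeupler, Jiang and Saranurak [7, Theorem 1.1]. Given integer lengths of absolute value at most $Y$, it deterministically finds a negative cycle or all distances from a source in $O(m\log^8n\log(nY))$ time. We take $v$ as the source. After clearing denominators, $Y$ is polynomial in $n\delta$. Finally, each detour and its $b$-length are obtained in $O(n)$ time, by one division by $r(C)$ and one scan of $C$. ♦

### The Augmented Network

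We form a network $G^+$ by adding to $G$ one *loop arc* $(v,v)$ for each node $v$ and each $q\in\{1,2,4,\dots,H\}$. This arc has $r$-value $q$. Its arrival function is

$$F_{v,q}(\tau)=\min\{\tau'+b(D(J,v,q))\}.\tag{5}$$

The minimum is over all epochs $J$ with $\mu(J,v)>0$ and all times $\tau'\ge\tau$ such that both $\tau'$ and $\tau'+b(D(J,v,q))$ lie in $J$. It is infinite if there is no such pair. Clearly $F_{v,q}$ is nondecreasing, and $F_{v,q}(\tau)\ge\tau+q$ by (3) and (4). We extend the notation $\tau(\cdot)$ and $r(\cdot)$ to walks in $G^+$.

The minimum in (5) is attained in the earliest admissible epoch. This is either the epoch containing τ or the first later epoch that is long enough for its own detour. We tabulate the latter for all $v$, $q$ and $J$ in $O(nLK)$ time. After that, (5) can be evaluated in $O(\log(1+K))$ time.

The next two lemmas translate walks from $G^+$ to $G$ and back.

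**Lemma 4.** *Let $W^+$ be a walk from $s$ to $k$ in $G^+$ with finite arrival time. Replace each loop arc by a detour attaining the minimum in (5). The resulting walk $W$ in $G$ satisfies $\tau(W)\le\tau(W^+)$ and $r(W)\ge r(W^+)$.*

**Proof.** Suppose $W^+$ enters a loop arc at time τ, and let $D$ and $\tau'$ attain the minimum. Properties 1 and 2 give $f_D(\tau)\le f_D(\tau')\le F_{v,q}(\tau)$. All arrival functions are nondecreasing, so by induction $W$ is never behind $W^+$. The second inequality follows from (4). ♦

The following lemma is the central step. Replacing many small items by copies of the most efficient one is familiar from the unbounded knapsack problem (Ibarra and Kim [11]). Here the efficient cycle must also be reachable from the walk, and the exchange must not delay the walk although travel times vary.

**Lemma 5.** *Let $W$ be a walk from $s$ to $k$ in $G$ with $\tau(W)\le H$. There is a walk $W^+$ from $s$ to $k$ in $G^+$, with at most $2nH/\delta+4nLK$ arcs, such that*

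$$\tau(W^+)\le\tau(W)\qquad\text{and}\qquad r(W^+)\ge r(W)-H/\sigma-4LK\delta .$$

**Proof.** The arcs that $W$ enters during one epoch are consecutive in $W$. They divide $W$ into at most $K$ nonempty blocks. Consider the block of epoch $J$, and let $U$ be this block without its last arc. In $W$, the subwalk $U$ starts at a time $\tau_0\in J$ and ends at a time $\tau_0+\Delta\in J$. By (3),

$$b(U)\le(1+1/\sigma)\Delta\le2\Delta.\tag{6}$$

We construct a replacement $U^+$ with the same end nodes that, started at time $\tau_0$, ends by time $\tau_0+\Delta$.

*Deleting short cycles.* Among the nodes of $U$, choose $v$ with the largest value $\mu=\mu(J,v)$. Cut $U$ into two parts at one visit to $v$. In each part, as long as some consecutive arcs form a cycle of $b$-length at most δ, delete them. Let $U_0$ be the concatenation of the two remaining parts. It still visits $v$ at the cut.

Let $X$ be the total $b$-length of the deleted cycles. Each deleted cycle passes through some node $v'$ of $U$ and so lies in $G(J,v')$. Its ratio is therefore at most $\mu(J,v')\le\mu$. Hence

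$$r(U_0)\ge r(U)-\mu X.\tag{7}$$

Any $n$ consecutive arcs of either remaining part contain a cycle, and that cycle has $b$-length greater than δ. By (6), $U_0$ has at most $2n\Delta/\delta+2n$ arcs.

*Inserting loop arcs.* Put

$$y=X-\Delta/\sigma-3L\delta,\qquad\omega=\max\{0,\lfloor\mu y\rfloor\}.$$

By (6) we have $y\le\Delta$, so $\omega\le H$. Thus ω is a sum of at most $L$ distinct numbers from $\{1,2,4,\dots,H\}$. Form $U^+$ by inserting the corresponding loop arcs at the cut in $U_0$. Using (7), $\omega\ge\mu y-1$ and $\mu\le1$, we get

$$r(U^+)\ge r(U)-\mu(X-y)-1\ge r(U)-\Delta/\sigma-4L\delta.\tag{8}$$

*The replacement is not late.* If $\omega=0$, then $U^+=U_0$ and Property 1 applies. Suppose $\omega>0$. Then $\mu>0$ and $\omega/\mu\le y$. Charge each ordinary arc of $U^+$ its value $b_a$, and charge each loop arc the $b$-length of its detour in epoch $J$. By (4) and (6), the total charge is at most

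$$b(U)-X+\omega/\mu+3L\delta\ \le\ (1+1/\sigma)\Delta-X+y+3L\delta\ =\ \Delta.$$

The interval $[\tau_0,\tau_0+\Delta]$ lies in $J$. It follows by induction that each initial segment of $U^+$ ends between time $\tau_0$ and time $\tau_0$ plus its charge. For an ordinary arc the inductive step uses (3). For a loop arc it uses (5), with epoch $J$ and with $\tau'$ equal to the current time. So $U^+$ ends by time $\tau_0+\Delta$.

Now make this replacement in every block, keeping the last arc of each block. Arrival functions are nondecreasing, so the resulting walk $W^+$ finishes each block no later than $W$ does. A new block has at most $2n\Delta/\delta+2n+L+1\le2n\Delta/\delta+4nL$ arcs. The numbers Δ sum to at most $H$. Summing the arc counts and (8) over the blocks completes the proof. ♦

### The Approximation Algorithm

The algorithm has one *stage* for each $H=1,2,4,\dots$, ending with the first of these numbers that is at least $p$. Each stage chooses a rounding unit $u$.

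**Step 1.** Compute π and the numbers $r_a$. Set $\sigma=\lceil6\lambda/\varepsilon\rceil$.

**Step 2.** In each stage, apply Lemma 1 in one of three ways. If $\lambda>1$, first compute the epochs and set $h=20nLK\sigma$.

- (A) If $\lambda\le1$, use $G$ with $u=\max\{1,\lfloor\varepsilon H/(2n)\rfloor\}$, $w_a=\lceil r_a/u\rceil$ and $M=\lfloor H/u\rfloor+n$.
- (B) If $\lambda>1$ and $H<h\sigma$, use $G$ with $u=1$, $w_a=r_a$ and $M=H$.
- (C) If $\lambda>1$ and $H\ge h\sigma$, construct $G^+$ with $\delta=\lfloor H/(4LK\sigma)\rfloor$. Use $G^+$ with $u=\lfloor H/(h\sigma)\rfloor$, $w_a=\lfloor r_a/u\rfloor$ and $M=\lfloor H/u\rfloor$. Both δ and $u$ are at least 1.

Give each finite label $T(k,\ell)$ the *estimate* $\lambda T(k,\ell)+(1-\lambda)u\ell$.

**Step 3.** For each node $k$, return the walk of the label with the least estimate over all stages. Loop arcs are read as detours, as in Lemma 4.

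The walks are stored by predecessor pointers. Each consists of at most $n(M+1)$ arcs and detours, and each detour is described by $O(n)$ numbers.

**Lemma 6.** *The walk $W$ of any label has $z(W)$ at most its estimate. If $z^*(k)\le H$, then stage $H$ produces a label at $k$ with estimate at most $z^*(k)+\varepsilon H/2$. If moreover $H=1$, it produces one with estimate $z^*(k)$.*

**Proof.** In case (A), the walk of a label has $r(W)\le u\ell$, and $1-\lambda\ge0$. So the first claim follows from (1). Let $z^*(k)\le H$. By Property 1 and (1), some optimal walk to $k$ is a path $P$. Its weight $\ell$ satisfies $u\ell\le r(P)+n(u-1)$. Since $r(P)\le H$, we have $\ell\le M$. The estimate of $T(k,\ell)$ is therefore at most $z^*(k)+n(u-1)\le z^*(k)+\varepsilon H/2$. When $H=1$ we have $u=1$, and there is no error.

In case (B) the estimates are exact, and an optimal walk with $z\le H$ has $r\le H=M$. For $\lambda>1$, the stage $H=1$ always falls under this case.

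In case (C), Lemma 4 shows that the walk of a label has $\tau(W)\le T(k,\ell)$ and $r(W)\ge u\ell$. Since $1-\lambda<0$, the first claim again follows from (1).

Now let $W$ be an optimal walk to $k$ with $z(W)\le H$. As $\lambda>1$, we have $\tau(W)\le z(W)\le H$, so Lemma 5 supplies a walk $W^+$. Since $\delta\ge H/(8LK\sigma)$, this walk has at most $16nLK\sigma+4nLK\le h$ arcs. Its weight $\ell$ satisfies $u\ell\le r(W^+)\le\tau(W^+)\le H$, and hence $\ell\le M$. Also,

$$u\ell\ \ge\ r(W^+)-hu\ \ge\ r(W)-H/\sigma-4LK\delta-hu\ \ge\ r(W)-3H/\sigma .$$

Finally, $T(k,\ell)\le\tau(W^+)\le\tau(W)$. By (1), the estimate of this label is at most $z(W)+3\lambda H/\sigma\le z^*(k)+\varepsilon H/2$. ♦

Fix a node $k$, and consider the first stage with $z^*(k)\le H$. It exists by (2). If $H=1$, this stage produces the estimate $z^*(k)$. Otherwise $H<2z^*(k)$, and it produces an estimate of at most $(1+\varepsilon)z^*(k)$. Every estimate is an upper bound on the value $z$ of its walk, so the walk returned in Step 3 is ε-optimal.

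It remains to bound the running time. There are $O(\log(2+p))$ stages. In case (A) we have $M=O(n/\varepsilon)$, and no pieces are used. In cases (B) and (C) we have $M\le2h\sigma=\tilde O(nK\sigma^2)$. The network $G^+$ has $m+nL=\tilde O(m)$ arcs, and by Lemma 3 it is built in $\tilde O(mnK)$ time. By Lemma 1, a stage thus takes $\tilde O(mn/\varepsilon)$ time if $\lambda\le1$, and $\tilde O(Q+mnK\sigma^2)$ time otherwise. Substituting the bounds on $K$ from Lemma 2 gives our main theorem.

**Theorem 4.** *Let $G$ be a FIFO network with non-negative integer travel times and no zero-time cycle. Let $\lambda=\beta/\alpha>0$ and $0<\varepsilon\le1$. A deterministic algorithm finds ε-optimal walks from $s$ to all nodes, in compressed form, in time*

*(a) $\tilde O(mn/\varepsilon)$, if $\lambda\le1$;*

*(b) $\tilde O(mnQ\lambda^2/\varepsilon^2)$, if $\lambda>1$ and $G$ is given by an interval encoding with $Q$ intervals;*

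*(c) $\tilde O(mnQ\lambda^3/\varepsilon^3)$, if $\lambda>1$ and $G$ is given with $Q$ monotone pieces.*

For interval encodings and $\lambda>1$, the factor $e^*$ in the bound of [1] is thus replaced, up to logarithms, by $Q\lambda/\varepsilon^2$. The proof has two further consequences.

**Observation 1.** *In an acyclic FIFO network with $\lambda>1$, no list of pieces is needed, and the time is $\tilde O(mn\lambda/\varepsilon)$.*

Here every walk has fewer than $n$ arcs, so cases (B) and (C) may use $h=n$, with $G$ in place of $G^+$.

**Observation 2.** *If waiting at nodes is permitted and charged as excess time, then bounds (a) and (c) hold for every interval-encoded network, FIFO or not.*

For a fixed sequence of arcs, the earliest schedule is the cheapest. We may therefore forbid waiting and use the travel times $d'_a(t)=\min_{t'\ge t}\{t'-t+d_a(t')\}$. These are FIFO, have the same minima $d_a^*$, and create no zero-time cycle. On an interval where $d_a$ is constant, $d'_a(t)=\min\{d_a(t),B-t\}$, where $B$ is the earliest arrival over departures after that interval. So each interval is a piece of $d'_a$, and the values $B$ are found in one backward pass.

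## 5. Approximate Routes in Networks with Traffic Lights

We now apply Theorem 4 to the road model of [1, Section 5]. The network has $n$ junctions of bounded degree, and its streets are FIFO. A permitted turn may be controlled by a light that alternates between a green and a red phase of fixed integer durations. Waiting at a red light counts as excess time. Let $e^*$ now be the largest excess time of a street. Let $w^*$ and $w_{\min}$ be the longest and shortest cycle times of the lights, and put

$$\theta=\max\{e^*,w^*\}/w_{\min}.$$

Theorem 5 of [1] finds minimum cost routes in $O(\max\{1,\lambda\}\,n^2\max\{e^*,w^*\})$ time.

We use the transformation of [1]. Split each junction into one node per incident street. Represent each permitted turn by an arc whose travel time is the wait for green. Attach the source, and one destination node per junction, by arcs of time 0, and discard unreachable nodes. The result is a FIFO network with $O(n)$ nodes and arcs and with largest excess at most $\max\{e^*,w^*\}$. Its walks correspond to routes of the same cost. We call a route ε-optimal if its walk is.

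For $\lambda\le1$, Theorem 4(a) applies directly. Suppose $\lambda>1$. Lemma 2 uses only the pieces that meet the reduced times $[0,H]$, and $H=O(\lambda n\max\{e^*,w^*\})$ in every stage. The wait at a light is nonincreasing from the start of a red phase to the end of the next green phase. Each light therefore contributes $O(1+H/w_{\min})=O(\lambda n\theta)$ pieces, which can be listed directly from its timing. Theorem 4(c) now gives the following.

**Theorem 5.** *In a FIFO road network with traffic lights and no zero-time cycle, ε-optimal routes from $s$ to all junctions can be found in $\tilde O(n^2/\varepsilon)$ time if $\lambda\le1$. If $\lambda>1$ and the streets are given with $Q$ pieces, they can be found, in compressed form, in $\tilde O\big(n^2(Q+\lambda n^2\theta)\lambda^3/\varepsilon^3\big)$ time. Here $\tilde O$ also hides factors polylogarithmic in $w^*$.*

The ratio θ does not change when time is measured in finer units, whereas the bound of [1] grows in proportion. For fixed $\lambda>1$, Theorem 5 is fully polynomial when θ is polynomially bounded. We leave open whether the dependence on θ can be removed.
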